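# Derandomizing Finite-State Prediction Strategies with Few Parameter Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-state stochastic predictor draws the face probabilities of several dice from a prior and then rolls the dice to move among experts. The Aggregating Algorithm derandomizes such a predictor. With $d$ real parameters and $T$ trials, its standard discretization needs about $T^{d/2}$ parameter values. We show that $T^{\kappa+o(1)}$ adaptively chosen values suffice, where $\kappa=\sum_j f_j/(f_j+2)$ and die $j$ has $f_j+1$ faces. The learner attains the bound of the Aggregating Algorithm against every run of the predictor, up to $o(1)$, on every data sequence. The exponent $\kappa$ is at most $d/3$ and is less than the number of dice. For learning a switching matrix on $n$ experts, the exponent falls from $n(n-1)/2$ to less than $n-1$. For one die we prove that every learner needs $T^{\kappa-o(1)}$ bits of memory. For many dice we prove a lower bound on time, which is tight up to a factor $T^{1+o(1)}$ under a strong pseudorandomness assumption.

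**Keywords:** on-line learning, prediction with expert advice, tracking the best expert, computational complexity

## 1. Introduction

Uncertainty about how to use a pool of experts is often easiest to express as a randomized strategy. One follows some expert and switches now and then, and if the right switching probabilities are unknown, one draws them at random too. Vovk (1999) showed that the Aggregating Algorithm (AA) turns every such "stochastic predictor" into a deterministic learner. Any behaviour that the predictor exhibits with probability $p$ is matched at a price proportional to $\ln\frac1p$.

Randomly drawn parameters cost little in loss but much in computation, because the AA keeps a weight for each of their values. Vovk (1999, Section 6.3) regarded efficient implementation as perhaps the main problem about the AA, and suggested keeping only a small, data-dependent set of parameter values. We ask how small this set can be if the loss bound is to survive on every data sequence.

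The standard answer is $T^{d/2}$ for $d$ parameters and $T$ trials. Exact implementations keep track of counts and take time $T^{O(d)}$ (Vovk, 1999; Koolen & de Rooij, 2013; Han, Jiang, & Wu, 2024). Monteleoni and Jaakkola (2003) and de Rooij and van Erven (2009) discretize a switching rate with precision $T^{-1/2}$, and doing so for each parameter gives $T^{d/2}$ values. Fast polynomial arithmetic has recently saved a factor of about $T$ for some exact mixtures with one or two parameters (Orabona, 2026; Liu, Prinster, & Orabona, 2026). Beam search is much cheaper (see, e.g., Duran-Martin, 2026), but we know of no comparable worst-case loss bound for it.

Our main result, Theorem 1, is that a die with $f$ free parameters contributes only $f/(f+2)$ to the exponent, instead of $f/2$. It needs no mixing assumption and no lower bound on the transition probabilities. Theorems 2 and 3 are lower bounds with the same exponent, and they apply to arbitrary learners.

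The reason for the exponent is as follows. A die has to be known with precision $N^{-1/2}$ only where some competitive run of the predictor rolls it about $N$ times. There are $N^{f/2}$ values at this precision. But only about $T/N$ such runs fit into the game unless they share their rolls. Runs that repeatedly meet and part can be recombined in exponentially many ways, and the learner gains so much from these recombinations that the runs cease to be competitive. Finally, $\min(N^{f/2},T/N)\le T^{f/(f+2)}$.

*Remark 1.* Theorem 1 preserves the bound of the AA for single runs, which is the form of Theorems 1, 2, and 6 of Vovk (1999), and for events consisting of $\exp(T^{o(1)})$ runs. A full grid preserves it for all events. Remark 3 shows that, under a pseudorandomness assumption, some restriction of this kind is necessary.

Several ingredients are borrowed:

- The mixing step of our algorithm is that of Herbster and Warmuth (1998). For its use to control all time intervals, see Adamskiy et al. (2016).
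- The partition of a cube in Lemma 5 is of the kind introduced by Birman and Solomjak (1967).
- Our induction on the number of disjoint paths is related to width reduction in the coin problem (Brody & Verbin, 2010).
- Theorem 2 uses a version of the needle problem (Andoni et al., 2008) and an argument in the style of Shamir (2014).
- Theorem 3 turns a learner into a distinguisher, in the tradition of Kearns and Valiant (1994).

## 2. Finite-state stochastic predictors

### 2.1. Protocol

We use the games $(\Omega,\Gamma,\lambda)$ of Vovk (1999). At trial $t=1,\dots,T$ Learner sees some advice, predicts $\gamma_t\in\Gamma$, sees the outcome $\omega_t\in\Omega$, and loses $\lambda(\omega_t,\gamma_t)\ge0$. The horizon $T$ is known.

Fix $\beta\in(0,1)$ with finite mixability constant $c(\beta)$, and put $a(\beta):=c(\beta)/\ln\frac1\beta$. We need one fact about the game (Vovk, 1999, Eq. (4)). There is a substitution function $\Sigma$ such that

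$$\lambda(\omega,\Sigma(g))\le c(\beta)g(\omega)\quad\text{for all }\omega \tag{1}$$

whenever $g(\omega)=\log_\beta\sum_s v_s\beta^{\lambda(\omega,\gamma_s)}$ for some predictions $\gamma_s$ and some probability vector $(v_s)$.

### 2.2. Dice and runs

Stochastic Predictor has $n$ states and $m$ dice. Die $j$ has faces $0,\dots,f_j$, where $f_j\ge1$, with probabilities $\theta_j=(\theta_{j,0},\dots,\theta_{j,f_j})$. Put

$$d:=\sum_j f_j,\qquad \kappa_j:=\frac{f_j}{f_j+2},\qquad \kappa:=\sum_j\kappa_j .$$

**Strategy 1.** Stochastic Predictor

- draws $\theta=(\theta_1,\dots,\theta_m)$ from a prior $\pi$ and, independently, a state $s$ from a distribution $p_0$
- AT TRIAL $t=1,\dots,T$:
  - predicts $\xi_t(s)$
  - after $\omega_t$ is announced, randomly picks one die, or none, and rolls it
  - moves to a random new state.

The advice shown to Learner is the whole map $\xi_t$. At the end of the trial she is also told the probabilities of picking each die, given $s$, and of each new state, given $s$, the die, and the face. All these may depend arbitrarily on the play so far, but not on $\theta$.

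A *move* $e$ consists of the old state, the die and face (if any), and the new state. Its probability $p_\theta(e)$ is a known number, multiplied by $\theta_{j,i}$ if die $j$ shows face $i$. A *run* $E$ is a sequence of consecutive moves starting at trial 1 in some state $s_E$. We put

$$\mathbf P_\theta(E):=p_0(s_E)\prod_{e\in E}p_\theta(e),\qquad \mathbf P(E):=\int\mathbf P_\theta(E)\,\pi(\mathrm d\theta),$$

and write $\mathrm{Loss}_t(E)$ for the total loss of the predictions made along a run of length $t$. By Corollary 2 of Vovk (1999), the AA guarantees, for every such run,

$$\mathrm{Loss}_t(\mathrm{AA})\le c(\beta)\,\mathrm{Loss}_t(E)+a(\beta)\ln\frac1{\mathbf P(E)} . \tag{2}$$

Throughout, $n$, $m$, and the $f_j$ are fixed, implied constants depend only on them, and $T$ is sufficiently large.

## 3. Results and examples

### 3.1. The upper bound

**Theorem 1.** *Let $\ln T\le A\le T$. For every $t\le T$ and every set $\mathcal E$ of at most $e^A$ runs of length $t$, Algorithm 1 of Section 4 satisfies*

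$$\mathrm{Loss}_t(\mathrm{Learner})\le c(\beta)\log_\beta\sum_{E\in\mathcal E}\mathbf P(E)\beta^{\mathrm{Loss}_t(E)}+\frac{a(\beta)}A . \tag{3}$$

*The number of parameter values that it uses during the whole game is at most*

$$T^{\kappa}\exp\Big(O\big(\sqrt{\ln T\,\ln A}\big)\Big). \tag{4}$$

For each value the algorithm stores $O(1)$ numbers and performs $O(1)$ operations per trial. It also calls $\Sigma$ once per trial. With $A=\ln T$ we therefore obtain (2), up to $o(1)$, with memory and time per trial $T^{\kappa+o(1)}$.

### 3.2. Learning a switching matrix

Monteleoni and Jaakkola (2003) considered arbitrary Markov dynamics on the experts. The corresponding stochastic predictor has one die for each expert.

**Strategy 2.** Stochastic Predictor

- draws the rows of an $n\times n$ stochastic matrix independently from the Dirichlet$(\frac12,\dots,\frac12)$ distribution
- chooses one of the $n$ experts uniformly
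- AT TRIAL $t=1,\dots,T$: follows the current expert, then draws the next expert from that expert's row.

**Corollary 1.** *There is a learner using $T^{n(n-1)/(n+1)+o(1)}$ parameter values such that, for every sequence $E$ of $T$ experts,*

$$\mathrm{Loss}_T(\mathrm{Learner})\le c(\beta)\mathrm{Loss}_T(E)+a(\beta)\Big(\sum_{i,k}N_{ik}\ln\frac{N_i}{N_{ik}}+\frac{n(n-1)}2\ln T+O(1)\Big).$$

*Here $N_{ik}$ counts the transitions from $i$ to $k$ in $E$, and $N_i=\sum_kN_{ik}$.*

This follows from Theorem 1 and the standard estimate (12) below. Table 1 compares the exponents.

*Table 1.* Exponent of $T$ in the number of parameter values.

| Predictor | Fixed grid | Theorem 1 |
|---|---|---|
| $d$ coins | $d/2$ | $d/3$ |
| one die with $d+1$ faces | $d/2$ | $d/(d+2)$ |
| switching matrix, $n$ experts | $n(n-1)/2$ | $n(n-1)/(n+1)$ |
| switching matrix, 10 experts | $45$ | $90/11$ |

### 3.3. Lower bounds

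Consider the log-loss game with outcomes $0,\dots,\max_jf_j$, where $\beta=1/e$ gives $c(\beta)=a(\beta)=1$. Give the dice independent Dirichlet$(\frac12,\dots,\frac12)$ priors. A deterministic learner *has overhead $R$* if, in every play and for every run $E$ of length $T$,

$$\mathrm{Loss}_T(\mathrm{Learner})\le\mathrm{Loss}_T(E)+\ln\frac1{\mathbf P(E)}+R .$$

She need not resemble the AA in any way.

**Theorem 2.** *Let $m=1$, $n=f_1+3$, and $\ln T\le R\le\sqrt T$. Suppose that a learner with overhead $R$ carries at most $S$ bits from one trial to the next. She may know $t$ and compute without limit. Then $S=\Omega(T^{\kappa}/R^5)$.*

Together with Remark 2 below, this shows that for one die the optimal memory is $T^{\kappa+o(1)}$ bits.

For time we need a computational assumption, so we first state a reduction. A *split generator* consists of tables $F_j:\{1,\dots,K_j\}\times\{1,\dots,\ell\}\to\{0,1\}^D$, $j=1,\dots,m$, and Boolean functions $\psi_1,\dots,\psi_\ell$. On the key $(x_1,\dots,x_m)$ it outputs the bits

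$$z_i=\psi_i\big(F_1(x_1,i),\dots,F_m(x_m,i)\big),\qquad i=1,\dots,\ell .$$

**Theorem 3.** *For any dice there is $c>0$, and for every $D$ there is $n$, with the following property. Suppose that a learner for $n$-state predictors has overhead $R\ge0$ and total running time $\tau$. Let*

$$(R+\ln T)/c\le\ell\le\sqrt T,\qquad K_j\le c\,(T/\ell)^{\kappa_j}.$$

*Then there is a randomized test that takes a split generator with these parameters and a string $z\in\{0,1\}^\ell$, and runs in time $O(\tau)+T^{1+o(1)}$. It accepts every output of the generator with probability at least $3/4$, and a uniformly random $z$ with probability at most $1/4$.*

With random tables, $D=1$, and parities as the $\psi_i$, the test solves the planted $m$-XOR problem (see Agrawal et al., 2024). If that problem requires time $K^{\Omega(m)}$ for lists of length $K$ in dimension $K^{o(1)}$, then overhead $T^{o(1)}$ requires time $T^{\Omega(m)}$.

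A sharper conclusion follows from the next hypothesis.

**H$(\sigma)$.** For every integer $C$ there is a polynomial-time constructible family of maps $\{0,1\}^k\to\{0,1\}^{Ck}$ in which each output bit depends on boundedly many input bits, and whose output no algorithm running in time $2^{\sigma k}$ distinguishes from uniform with advantage $1/2$ for all large $k$.

For some $\sigma>0$, this is the existence of exponentially strong local pseudorandom generators (see Applebaum, 2017). Assuming it for all $\sigma<1$ is stronger, and says that exhaustive search is essentially optimal.

**Corollary 2.** *Assume H$(\sigma)$ and $\sigma\kappa>1$. For every $C$ there is $n$ such that, for every $\eta>0$, no learning algorithm for $n$-state predictors has overhead $C\ln T$ and total time $O(T^{\sigma\kappa-\eta})$.*

Thus, under the stronger assumption, the exponent of the total time lies between $\kappa$ and $\kappa+1$.

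## 4. Explicit algorithm

Put $L:=A^3$ and $\epsilon:=T^{-3}$. Replace each $\theta_{j,i}$ by $(1-(f_j+1)\epsilon)\theta_{j,i}+\epsilon$. This multiplies the probability of any run by at least $1-O(T^{-2})$. From now on $\pi$ is the resulting prior on

$$\Theta:=\{\theta:\theta_{j,i}\ge\epsilon\text{ for all }j,i\}.$$

We write $\sqrt{\theta_j}$ for the vector of square roots, which lies on the unit sphere.

A *cell* $X$ is specified by integers $z_{j,i}$ and half-open dyadic cubes $Q_j(X)\subset[0,1)^{f_j+1}$, whose sides we denote by $h_j(X)$. It consists of those $\theta\in\Theta$ for which

$$\lfloor L^4\ln\theta_{j,i}\rfloor=z_{j,i}\quad\text{and}\quad\sqrt{\theta_j}\in Q_j(X)\qquad\text{for all }j,i .$$

Empty cells are always discarded, and in each other cell $B$ we fix a point $\theta_B$. To *split along die $j$* means to halve all sides of $Q_j$.

Let $h_0$ be the largest power of 2 not exceeding $L^{-5}$. The *root cells* are those with all sides equal to $h_0$. There are $L^{O(1)}$ of them, and all our cells are obtained from them by splitting.

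Learner keeps a partition $\mathcal P$ of $\Theta$ into cells. She also keeps weights $v(B,s)$, which sum to 1, and scores $\mathrm{sc}(B,j,s)$. With $g_t$ as defined below, put $y_t:=\beta^{g_t(\omega_t)}$. For a move $e$ made from state $s$ at trial $t$, put

$$w_\theta(e):=(1-\epsilon)\,p_\theta(e)\,\beta^{\lambda(\omega_t,\xi_t(s))}/y_t .$$

(If $y_t=0$, every run has infinite loss from then on and nothing remains to be guaranteed. We ignore this case.) Let $N_j(e)$ be 1 if $e$ rolls die $j$, and 0 otherwise.

**Algorithm 1.** Learner starts with the root cells, $v(B,s):=\pi(B)p_0(s)$, and all scores 0. AT TRIAL $t=1,\dots,T$ she:

1. mixes the weights:
$$v(B,s):=(1-\epsilon)v(B,s)+\frac{\epsilon}{n|\mathcal P|};$$
2. predicts $\gamma_t:=\Sigma(g_t)$, where
$$g_t(\omega):=\log_\beta\sum_{B,s}v(B,s)\beta^{\lambda(\omega,\xi_t(s))};$$
3. updates the weights, summing over all moves $e:s\to s'$ that end in $s'$:
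$$v(B,s'):=\frac1{1-\epsilon}\sum_{e:s\to s'}v(B,s)\,w_{\theta_B}(e);$$
4. updates the scores:
$$\mathrm{sc}(B,j,s'):=\max\Big\{0,\ \max_{e:s\to s'}\big[\mathrm{sc}(B,j,s)+\ln w_{\theta_B}(e)+L^9h_j(B)^2N_j(e)\big]\Big\};$$
5. splits each $B$ along all dice $j$ for which $h_j(B)>h_0/T$ and $\max_s\mathrm{sc}(B,j,s)\ge3L$. If $B$ has $k$ children, each child $B'$ receives scores 0 and weights
$$v(B',s):=\big((1-\epsilon)\pi(B'\mid B)+\epsilon/k\big)\,v(B,s),$$
where $\pi(B'\mid B):=1/k$ if $\pi(B)=0$.

The scores follow a Viterbi recursion with a bonus for rolling die $j$. A cell is thus split only when a competitive stretch of some run has rolled that die often enough to need more precision.

*Remark 2.* We count evaluating $\pi(B)$ as one operation. One may instead divide the weights equally, both initially and in step 5. The proof of (3) then gives an extra term $O(\ln T)$, whose constant depends only on the dice. Also, $O(\ln T)$ bits per stored number suffice. After step 1 all weights are at least $T^{-O(1)}$. Rounding them down by a factor $1-\epsilon$, and rounding the scores by at most $\epsilon$, causes total errors $O(T^{-2})$, which are within the slack of the inequalities below.

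## 5. Proofs

### 5.1. Preliminary results

Fix a play. Form a layered graph with vertices $(t,s)$, $0\le t\le T$. Each move $s\to s'$ of trial $t$ with nonzero weight is an edge from $(t-1,s)$ to $(t,s')$. A *path* may start and end anywhere, and may be empty.

For a set $P$ of edges, let $w_\theta(P)$ be the product of their weights, $N_j(P)$ the number of rolls of die $j$, and $\varphi_j(P)$ the vector of frequencies of its faces. The *mass* of $P$ in a cell $X$ is

$$\mu_X(P):=\sum_jN_j(P)h_j(X)^2 .$$

Put $\mu_0:=L^{-7}$. A single edge has mass at most $L^{-10}$. Norms are Euclidean.

**Lemma 1.** *Let $P$ be a path and let $\theta\in\Theta$ satisfy $\ln w_\theta(P)\ge\sup_{\theta'\in\Theta}\ln w_{\theta'}(P)-O(L)$.*

*(a) For every die rolled on $P$, $N_j(P)\,\|\sqrt{\varphi_j(P)}-\sqrt{\theta_j}\|^2=O(L)$.*

*(b) If $\theta,\theta'\in X$ and $\mu_X(P)=O(\mu_0)$, then $|\ln w_{\theta'}(P)-\ln w_\theta(P)|=O(L^{-3})$.*

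**Proof:** The supremum is within $O(T\epsilon)$ of the value at $\theta'=\varphi(P)$. Hence $\sum_jN_j\,\mathrm{KL}(\varphi_j\|\theta_j)=O(L)$, and (a) follows from $\mathrm{KL}(\varphi\|\theta)\ge\|\sqrt\varphi-\sqrt\theta\|^2$.

For (b), fix a die and drop the index $j$. Put $\eta_i:=\ln(\theta'_i/\theta_i)$, $\delta_i:=\sqrt{\varphi_i}-\sqrt{\theta_i}$, and $V:=\sum_i\theta_i\eta_i^2$. By the definition of a cell, $|\eta_i|\le L^{-4}$. Since $\sqrt{\theta_i'}-\sqrt{\theta_i}=\sqrt{\theta_i}(e^{\eta_i/2}-1)$, we have $V=O(h(X)^2)$. Since $\sum_i\theta_ie^{\eta_i}=1$, we have $|\sum_i\theta_i\eta_i|\le V$. Now $\varphi_i=\theta_i+2\delta_i\sqrt{\theta_i}+\delta_i^2$, so the contribution of this die is

$$\Big|N\sum_i\varphi_i\eta_i\Big|\le NV+2\sqrt{N\|\delta\|^2}\sqrt{NV}+L^{-4}N\|\delta\|^2=O(L^{-3}).\qquad\square$$

We also need a geometric fact. Cut a half-open dyadic cube in $[0,1)^{f+1}$ into subcubes of relative side $\rho$. Then

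$$\text{at most }(f+1)\rho^{-f}\text{ of the subcubes meet the unit sphere.} \tag{5}$$

Indeed, there are at most this many diagonals of subcubes in the direction $(1,\dots,1)$. Along a diagonal, every point of a later subcube has larger norm than every point of an earlier one.

### 5.2. Proof of Theorem 1: the loss bound

Learner's cells have sides greater than $h_0/(2T)$. Hence $|\mathcal P|\le T^{O(1)}$, and each cell arises from at most $H:=m(\log_2T+1)$ splits.

For an edge $e$ of trial $t$ put $\tilde w_\theta(e):=w_{\theta_B}(e)$, where $B$ is the cell containing $\theta$ during that trial. Given $\theta$, a path divides into at most $H+1$ *phases*, the maximal subpaths during which this cell does not change.

After step 1 every weight is at least $\epsilon/(n|\mathcal P|)$. A split multiplies weights by at least $\epsilon2^{-d-m}$, and the weights always sum to 1. So the sum of $\tilde w_\theta$ over all paths between two given layers is at most $\exp(O(\ln^2T))$. As $L\ge\ln^3T$,

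$$\sum_{P\text{ nonempty}}\tilde w_\theta(P)\le e^{L-1}\qquad\text{for all }\theta\in\Theta. \tag{6}$$

Step 1 also gives $y_t\ge(\epsilon/n)\beta^{\lambda(\omega_t,\xi_t(s))}$ for each $s$. Thus $w_\theta(e)\le n/\epsilon\le e^L$ for every edge.

**Lemma 2.** *Let $\theta\in\Theta$.*

*(a) If $w_\theta(P)\ge e^{-3L}$, then every phase of $P$ has mass at most $\mu_0$ in its cell, and $w_\theta(P)\le e^{1/L}\tilde w_\theta(P)$.*

*(b) The sum of $w_\theta(P)$ over the nonempty paths with $w_\theta(P)\ge e^{-3L}$ is at most $e^L$. In particular, no path has weight above $e^L$.*

**Proof:** We prove both claims, for all $\theta$, for paths within the first $t$ trials, by induction on $t$. The case $t=0$ is trivial. By (b) for $t-1$ and the bound on one edge, all such paths have weight at most $e^{2L}$ at all points of $\Theta$. So if $w_\theta(P)\ge e^{-3L}$, every subpath of $P$ has weight at least $e^{-7L}$ at $\theta$, and Lemma 1 applies to it.

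Suppose that a phase with cell $B$ has mass above $\mu_0$. Let $P'$ be its longest initial part of mass at most $\mu_0$. Then $\mu_B(P')\ge\mu_0/2$, and $\ln w_{\theta_B}(P')\ge-7L-1$ by Lemma 1(b).

The phase continues after $P'$, so $B$ was not split at the end of $P'$. Hence, for each $j$, either $h_j(B)\le h_0/T$ or the scores for die $j$ were below $3L$. In both cases $L^9h_j(B)^2N_j(P')\le11L$. Summing over $j$ gives $L^2/2\le11mL$, which is false for large $T$.

Thus Lemma 1(b) applies to each phase, and the total error is $O(HL^{-3})\le1/L$. This proves (a). Part (b) follows from (a) and (6). $\square$

Let $B$ be a cell in use at trial $t$ and let $\theta\in B$. Ignoring the terms added in steps 1 and 5, we see that after step 3

$$\sum_sv(B,s)\ge(1-\epsilon)^H\pi(B)\sum_Ep_0(s_E)\tilde w_\theta(E),$$

where $E$ ranges over all runs of length $t$. The right-hand side is the same for all $\theta\in B$. Sum over $B$, and apply Lemma 2(a) to the runs in $\mathcal E$ of weight at least $e^{-3L}$. This gives

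$$\int\sum_{E\in\mathcal E}p_0(s_E)w_\theta(E)\,\pi(\mathrm d\theta)\le e^{1/L}(1-\epsilon)^{-H}+e^{A-3L}.$$

By definition,

$$\mathbf P_\theta(E)\beta^{\mathrm{Loss}_t(E)}=(1-\epsilon)^{-t}\,y_1\cdots y_t\;p_0(s_E)w_\theta(E).$$

Allowing for the change of prior in Section 4, we obtain

$$\sum_{E\in\mathcal E}\mathbf P(E)\beta^{\mathrm{Loss}_t(E)}\le e^{O(A^{-3}+T^{-2})}\,y_1\cdots y_t\le e^{1/A}\,y_1\cdots y_t .$$

By (1), Learner's loss is at most $c(\beta)\log_\beta(y_1\cdots y_t)$. This proves (3).

### 5.3. Paths in a narrow graph

This subsection uses only Lemma 1, Lemma 2(b), and the fact that each layer has $n$ vertices.

We first replace weights by nonnegative costs. Let $u_\theta(x)\in[0,L]$ be the maximum of $\ln w_\theta(P)$ over the paths ending at the vertex $x$, the empty path included. For an edge $e$ from $x$ to $x'$ put

$$\mathrm{cost}_\theta(e):=u_\theta(x')-u_\theta(x)-\ln w_\theta(e)\ge0 .$$

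The cost of a set of edges is the sum of their costs. For a path, $|\mathrm{cost}_\theta(P)+\ln w_\theta(P)|\le L$. So Lemma 1 applies to all paths of cost $O(L)$, and Lemma 2(b) implies that

$$\text{at most }e^{3L}\text{ nonempty paths have }\mathrm{cost}_\theta(P)\le L . \tag{7}$$

Put $C_k:=3^{k+1}nL$ and $b:=\lceil5nL\rceil$. Note that $2^b>(e^{3L}+1)^n$.

Let $F$ be a union of at most $n$ vertex-disjoint paths, and let $\theta,\theta'\in X$. If $\mathrm{cost}_\theta(F)=O(L)$ and $\mu_X(F)=O(\mu_0)$, then Lemma 1(b) gives

$$|\ln w_{\theta'}(F)-\ln w_\theta(F)|\le L^{-2},\qquad \mathrm{cost}_{\theta'}(F)\le\mathrm{cost}_\theta(F)+C_0 . \tag{8}$$

Let $I$ be an interval of trials. A *$k$-flow across $I$* is a union of $k$ vertex-disjoint paths from the first layer of $I$ to its last layer. The 0-flow is empty.

An *$X$-block of rank $k$*, where $0\le k\le n$, is a nonempty interval $I$, labelled with $k$, such that for all $\theta\in X$:

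- **(R)** no $(k+1)$-flow across $I$ has $\mathrm{cost}_\theta\le C_{k+1}$;
- **(M)** every path within $I$ with $\mathrm{cost}_\theta\le C_k$ has $\mu_X\le\mu_0$.

A single trial is always an $X$-block of rank $n$. The next two lemmas say that across blocks of equal rank there is essentially at most one cheap flow, and that all cheap paths follow it.

**Lemma 3.** *Let $I$ be a union of consecutive $X$-blocks of rank $k$, and let $\theta,\theta'\in X$. Let $F,F'$ be $k$-flows across $I$ with $\mathrm{cost}_\theta(F)\le C_k$ and $\mathrm{cost}_{\theta'}(F')\le C_k$. Then, for each $j$,*

$$|N_j(F)-N_j(F')|\,h_j(X)^2=O(L\mu_0),\qquad N_j(F)\,\big\|\sqrt{\theta_j}-\sqrt{\theta'_j}\big\|^2=O(L^2).$$

**Proof:** Assume $k\ge1$, and let $J_1,J_2,\dots$ be the blocks. By (M), each flow has mass at most $n\mu_0$ in each block. By (8), the part of $F\cup F'$ in $J_i$ has cost at most $2C_k+C_0\le C_{k+1}$ at $\theta$. By (R), it contains no $(k+1)$-flow.

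By Menger's theorem there is therefore a set $V_i$ of $k$ vertices that meets every path across $J_i$ in $F\cup F'$. Each path of $F$ contains exactly one vertex of $V_i$, and so does each path of $F'$.

Let $F_i$ and $F'_i$ be the parts of the two flows between $V_i$ and $V_{i+1}$. Each consists of $k$ paths, possibly empty, joining these two sets, and lies within $J_i\cup J_{i+1}$. At any parameter value, $\mathrm{cost}+\ln w$ is the same for $F_i$ and $F_i'$, because it depends only on the endpoints. So the first inequality in (8) gives

$$\mathrm{cost}_\theta(F_i')\le\mathrm{cost}_\theta(F_i)+\mathrm{cost}_{\theta'}(F_i')+2L^{-2}. \tag{9}$$

Put $g:=\lceil10C_k/L\rceil=O(1)$, and suppose that $F_i\ne F_i'$ for at least $gb$ indices. Choose $g$ disjoint intervals of indices, each containing exactly $b$ such indices. In one of these intervals,

$$\sum_i\big(\mathrm{cost}_\theta(F_i)+\mathrm{cost}_{\theta'}(F_i')\big)\le2C_k/g\le L/5 .$$

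By (9), the union of all $F_i$ and $F_i'$ in this interval has cost at most $2L/5+2bL^{-2}\le L$ at $\theta$.

Choosing $F_i$ or $F_i'$ for each $i$ and concatenating gives $k$ paths with prescribed first vertices, each of cost at most $L$. The choices can be recovered from these paths, since each piece ends where it first meets $V_{i+1}$. Thus (7) gives $2^b\le(e^{3L}+1)^k$, a contradiction.

Hence $F$ and $F'$ coincide outside $O(L)$ blocks, which proves the first claim. These exceptional blocks contribute $O(L\mu_0)$ to the second expression. The rest of $F$ consists of $O(L)$ paths, each of cost at most $C_k$ at both $\theta$ and $\theta'$. By Lemma 1(a) and the triangle inequality, each of them contributes $O(L)$. $\square$

**Lemma 4.** *Let $I$ be a union of consecutive $X$-blocks of rank $k$, and let $\theta\in X$. Let $F$ be a $k$-flow across $I$ with $\mathrm{cost}_\theta(F)\le2C_k$, and let $P$ be a path within $I$ with $\mathrm{cost}_\theta(P)\le C_k$. Then $\mu_X(P\setminus F)=O(L\mu_0)$.*

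**Proof:** Cut $P$ at all its vertices that lie on $F$. Call the pieces that are not edges of $F$ *detours*.

If a detour had edges in three consecutive blocks, it would form with $F$ a $(k+1)$-flow across the middle block, of cost at most $3C_k=C_{k+1}$. This contradicts (R). By (M), each detour therefore has mass at most $2\mu_0$. It remains to show that there are $O(L)$ detours.

All detours, except possibly the first, start on $F$. Put $g:=\lceil C_{k+1}/L\rceil$, and suppose that $g(b+1)$ detours start on the same path $F^0$ of $F$. Between two consecutive such starting vertices, $P$ and $F^0$ are different paths.

Divide these vertices into $g$ groups of $b+1$ consecutive ones. For one group, the parts of $P$ and $F^0$ between its first and last vertex have total cost at most $L$. Choosing $P$ or $F^0$ on each of the $b$ stretches gives $2^b$ paths of cost at most $L$, contrary to (7). $\square$

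Fix $r\ge1$. The *potential* of a partition of $\{1,\dots,T\}$ into $X$-blocks is the sum of $r^{\text{rank}}$ over its blocks.

**Lemma 5.** *Suppose that there is a partition into $X$-blocks with potential $\Phi$. Then $X$ can be divided into $L^{O(1)}r^\kappa$ cells $X'$, for each of which there is a partition into $X'$-blocks with potential at most $3\Phi/r+r^n$.*

**Proof:** *Dividing the cell.* Number the blocks consecutively. A *dyadic range* is the union of the blocks whose numbers form a dyadic interval.

Consider each dyadic range $I$ whose blocks all have the same rank $k$, and across which some $k$-flow has cost at most $C_k$ at some point of $X$. Fix one such flow $F^I$ and point $\theta^I$. Let $\nu_j$ be the measure that, for each such $I$, has an atom of size $r^kN_j(F^I)h_j(X)^2$ at the point $\sqrt{\theta^I_j}$. Each block lies in at most $\log_2T+1$ dyadic ranges. By (M), the total of $\nu_j$ is therefore at most $(\log_2T+1)n\mu_0\Phi\le\Phi$.

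For a dyadic subcube $Q$ of $Q_j(X)$ with side $h$, put $\rho(Q):=h/h_j(X)$. Let $Q^+$ be the set of points within distance $L^6h$ of $Q$. Starting from $Q_j(X)$, and discarding cubes that miss the unit sphere, halve each cube until

$$\rho(Q)\le L^{-2}\qquad\text{and}\qquad\rho(Q)^2\,\nu_j(Q^+)\le\frac{\Phi}{rL^9}. \tag{10}$$

There are $L^{O(1)}$ cubes with $\rho>L^{-2}$. For each smaller $\rho$, a point lies in at most $L^{O(1)}$ of the sets $Q^+$. By this and (5), the number of cubes of relative side $\rho$ that are halved is at most

$$L^{O(1)}\min\{\rho^{-f_j},\ r\rho^2\}.$$

The sum over dyadic $\rho$ is $L^{O(1)}r^{\kappa_j}$. Taking products over the dice gives $L^{O(1)}r^\kappa$ cells $X'$. Fix one of them, and note that $\mu_{X'}\le L^{-4}\mu_X$.

*Merging the blocks.* Call a $k$-flow *cheap* if it has cost at most $C_k$ at some point of $X'$. Call a union of consecutive blocks of rank $k$ *light* if some cheap $k$-flow across it has $\mu_{X'}\le\mu_0/2$. The empty union is also light.

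We proceed from left to right. Let $k$ be the rank of the first unused block. Let $I$ be the longest light union of consecutive blocks of rank $k$ that starts there, and let $J$ be the block after $I$. (If $I$ is empty, $J$ is the first unused block.) Form a new block as follows.

1. If there is no $J$, take $I$ with rank $k$.
2. If $J$ has rank greater than $k$, take $I$ with rank $k$.
3. If $J$ has rank $k'<k$, take $I\cup J$ with rank $k'$. If $J$ has rank $k$ and there is no cheap $k$-flow across $I\cup J$, take $I\cup J$ with rank $k-1$. (The latter cannot happen when $k=0$.)
4. Otherwise, take $I\cup J$ with rank $k$.

These are $X'$-blocks. In the second part of case 3, (R) holds by definition. In all other cases it is inherited from an old block of the same rank inside the new one.

For (M), let $\theta\in X'$, and let $P$ be a path within a new block of rank $k'\le k$ with $\mathrm{cost}_\theta(P)\le C_{k'}$. Let $F$ be the flow that makes $I$ light. By (8) applied in $X'$, $\mathrm{cost}_\theta(F)\le2C_k$. Apply Lemma 4 to the part of $P$ in $I$, and the old property (M) to its part in $J$, if there is one. This gives

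$$\mu_{X'}(P)\le\mu_0/2+L^{-4}\,O(L\mu_0)+L^{-4}\mu_0\le\mu_0 .$$

*The new potential.* Case 1 contributes at most $r^n$. In case 2, $r^k$ is at most $1/r$ times the potential of $J$. In case 3, the potential of the new block is at most $1/r$ times that of its first old block. So cases 2 and 3 contribute at most $\Phi/r$ each.

In case 4 there is a $k$-flow $F$ across $I\cup J$ that is cheap at some $\theta\in X'$. By the maximality of $I$, it has $\mu_{X'}(F)>\mu_0/2$. The interval $I\cup J$ is a union of at most $2\log_2T+2$ dyadic ranges. Hence, for one such range $I^*$ and one die $j$, the restriction $F^*$ of $F$ to $I^*$ satisfies

$$N_j(F^*)h_j(X')^2\ge2L^{-8}.$$

Lemma 3, applied to $F^*$ and $F^{I^*}$, now gives

$$N_j(F^{I^*})h_j(X')^2\ge2L^{-8}-O(L^{-10})\ge L^{-8},\qquad\Big\|\sqrt{\theta_j}-\sqrt{\theta_j^{I^*}}\Big\|^2=O(L^{10})\,h_j(X')^2 .$$

So the atom of $\nu_j$ that belongs to $I^*$ lies in $Q_j(X')^+$, and its size is at least $r^kL^{-8}/\rho(Q_j(X'))^2$. Different new blocks give different ranges $I^*$. By (10), case 4 contributes at most

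$$L^8\sum_j\rho(Q_j(X'))^2\,\nu_j\big(Q_j(X')^+\big)\le\frac{m\Phi}{rL}\le\frac\Phi r .\qquad\square$$

### 5.4. Proof of Theorem 1: the number of cells

Let $q$ be a positive integer and $r:=T^{1/q}$. For each root cell, start with the partition into single trials, which has potential $Tr^n$, and apply Lemma 5 $q$ times. This divides $\Theta$ into $T^\kappa L^{O(q)}$ *final cells*. Each has potential, and hence number of blocks, at most

$$(3/r)^qTr^n+r^n\sum_{i<q}(3/r)^i\le3^{q+1}r^n .$$

A path of weight at least $e^{-2L}$ has cost at most $3L\le C_0$. By (M), for every final cell $X$,

$$\theta\in X,\quad w_\theta(P)\ge e^{-2L}\quad\Longrightarrow\quad\mu_X(P)\le3^{q+1}r^n . \tag{11}$$

Suppose that Learner splits a cell $B$ along die $j$. Then some path $P$, made while $B$ was in use, has

$$\ln w_{\theta_B}(P)+L^9h_j(B)^2N_j(P)\ge3L .$$

Call the second term the *bonus*. It is at most 1 per edge. Cut $P$ into pieces with bonus in $[L,L+1)$ and a remainder with bonus less than $L$. By Lemma 2(b), the remainder contributes less than $2L$ to the left-hand side. So some piece $P'$ contributes a positive amount, and thus $\ln w_{\theta_B}(P')>-L-1$.

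This piece is a single phase for $\theta_B$, so $\mu_B(P')\le\mu_0$ by Lemma 2(a). Lemma 1(b) and the size of the bonus give

$$w_\theta(P')\ge e^{-2L}\ \text{ for all }\theta\in B,\qquad N_j(P')h_j(B)^2\ge L^{-8}.$$

Now let $B$ be any cell that Learner ever uses, and let $X$ be a final cell that meets it. For each $j$, either $h_j(B)=h_0$, or an ancestor of $B$ with side $2h_j(B)$ was split along $j$. In the second case apply (11) to the ancestor's path $P'$, at a point of $B\cap X$. In both cases

$$h_j(B)\ge h_j(X)/\Delta,\qquad\text{where }\Delta^2:=4\cdot3^{q+1}r^nL^8 .$$

The cells $B$ and $X$ have the same integers $z_{j,i}$. The cube $Q_j(B)$ either contains $Q_j(X)$ or is contained in it. There are $O(\ln T)$ possibilities of the first kind and, by (5), $O(\Delta^{f_j})$ of the second.

Therefore Learner uses at most $T^\kappa L^{O(q)}r^{nd/2}$ cells. Taking $q:=\lceil\sqrt{\ln T/\ln L}\,\rceil$ gives (4). $\square$

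### 5.5. A construction for the lower bounds

Consider a die with $f+1$ faces, and let $\mathbf J$ be its Dirichlet$(\frac12,\dots,\frac12)$ prior. For a word $y\in\{0,\dots,f\}^W$ with frequencies $\varphi(y)$, let $\theta(y)$ be its probability under independent rolls, and put $\mathrm{KT}(y):=\int\theta(y)\,\mathbf J(\mathrm d\theta)$. By Stirling's formula (Krichevsky & Trofimov, 1981), uniformly in $y$ and $\theta$,

$$\Lambda_\theta(y):=\frac{\theta(y)}{\mathrm{KT}(y)}\asymp W^{f/2}e^{-W\,\mathrm{KL}(\varphi(y)\|\theta)}, \tag{12}$$

where $\asymp$ means equality up to constant factors. In particular, for all runs and all $\theta$,

$$\mathbf P(E)\ge\Omega(T^{-d/2})\,\mathbf P_\theta(E). \tag{13}$$

We will also use the inequality $\mathrm{KL}(\varphi\|\theta)\le\sum_i(\varphi_i-\theta_i)^2/\theta_i$.

A *query* to the die consists of $M$ *slots* of $W$ trials each. Stochastic Predictor enters at most one slot: each with probability $1/(2M)$, and none with probability $1/2$. In that slot he rolls the die just before each trial and predicts the face with certainty. At all other trials he predicts with $\mathrm{KT}$, conditioned on the earlier outcomes of the current slot. This takes $f+3$ states: "not yet entered", "already left", and one state per face.

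Let the outcomes be $y_1,\dots,y_M$. There is exactly one way of entering slot $l$ and suffering finite loss. Its probability under $\theta$, times $e^{-\text{loss}}$, divided by $\prod_{l'}\mathrm{KT}(y_{l'})$, equals

$$\Lambda_\theta(y_l)/(2M). \tag{14}$$

For entering no slot the corresponding ratio is $1/2$.

The first trial of the game, and any unused trials at its end, have outcome 0, which all states predict with certainty. Let $\mathbf Q$ be the distribution under which all slots are independent with law $\mathrm{KT}$, and any other nontrivial outcomes are independent fair bits. Learner's *gain* is

$$G:=-\mathrm{Loss}_T(\mathrm{Learner})-\ln\mathbf Q(\omega_1,\dots,\omega_T).$$

### 5.6. Proof of Theorem 2

If $y$ is generated by $\theta$, the expectation of $W\,\mathrm{KL}(\varphi(y)\|\theta)$ is at most $f$. By (12) there is thus a constant $c_0>0$ such that, for $M:=\lfloor c_0W^{f/2}\rfloor$, the expected logarithm of (14) is at least 2.

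Put $U:=\lceil(f+1)R\rceil+1$, and let $W$ be the largest integer with $UMW<T$. Then $M\asymp(T/U)^\kappa$. The game consists of $U$ queries.

Reality draws $\theta$ from $\mathbf J$. In each query she fills one uniformly chosen slot with rolls of $\theta$, and the other slots with independent words from $\mathrm{KT}$. Given $\theta$, the outcomes $Y_u$ of query $u$ have density $\frac1M\sum_l\Lambda_\theta(y_l)$ with respect to $\mathbf Q$. Since $\int\Lambda_\theta(y)\,\mathbf J(\mathrm d\theta)=1$, the unconditional law of $Y_u$ is the one given by $\mathbf Q$.

Compare Learner with the run that enters Reality's slots. By (13) and (14),

$$\mathbf EG\ge2U-\tfrac f2\ln T-O(1)-R>U .$$

Let $Z_u$ be Learner's memory after query $u$. Given $Z_{u-1}$, her predictions during query $u$ define a probability distribution for $Y_u$. So her expected gain in that query is at most the mutual information $I(Z_{u-1};Y_u)$. Hence

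$$I(Z_{u-1};Y_u)>1\quad\text{for some }u. \tag{15}$$

Let $\delta_u$ be the total variation distance between the laws of $Z_u$ given $\theta$ and under $\mathbf Q$, averaged over $\theta$. Then $\delta_0=0$.

Fix a value of $Z_{u-1}$. Now $Z_u$ is a function $\zeta(Y_u)$ with at most $2^S$ values. For each value $z$, let $\chi_z(\theta)=\pm1$ be the sign of the difference between its probabilities given $\theta$ and under $\mathbf Q$. Put

$$\phi_z(y):=\int\chi_z(\theta)\,(\Lambda_\theta(y)-1)\,\mathbf J(\mathrm d\theta).$$

This function has mean 0 under $\mathrm{KT}$, and its values lie in an interval of length 2. The averaged distance between the two laws of $\zeta(Y_u)$ is

$$\frac12\,\mathbf E_{\mathbf Q}\,\frac1M\sum_l\phi_{\zeta(Y_u)}(y_l)\le\frac12\,\mathbf E_{\mathbf Q}\max_z\frac1M\sum_l\phi_z(y_l)\le\frac12\sqrt{\frac{2S\ln2}M}\le\sqrt{\frac SM},$$

by Hoeffding's lemma and the usual bound for a maximum of sub-Gaussian variables. The triangle inequality gives $\delta_u\le\delta_{u-1}+\sqrt{S/M}$. So $\delta_u\le\delta:=U\sqrt{S/M}$ for all $u$.

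Given $\theta$, the variables $Z_{u-1}$ and $Y_u$ are independent. Their joint law is therefore within $\delta$ of their joint law under $\mathbf Q$, and within $2\delta$ of the product of its own marginals. By (12), its density $x$ with respect to this product is at most $O(W^{f/2})\le T$. Since $x\ln x\le(x-1)^+(1+\ln T)$ for $0\le x\le T$,

$$I(Z_{u-1};Y_u)\le2\delta(1+\ln T).$$

With (15) this gives

$$S>\frac M{4U^2(1+\ln T)^2}=\Omega(T^\kappa/R^5).\qquad\square$$

### 5.7. Proofs of Theorem 3 and Corollary 2

In this subsection the constants $c,c_1,c_2,b$ depend only on the dice.

For die $j$ use queries with $M_j:=\lceil c_1W_j^{f_j/2}\rceil$ slots, where $W_j$ is the largest integer with $M_jW_j\le T/(3m\ell)$. Then $W_j^{f_j/2}\asymp(T/\ell)^{\kappa_j}$.

If $c$ is small, we can assign to $x=1,\dots,K_j$ grid points $\theta_j(x)$ that lie in a fixed closed ball inside the open simplex and have mutual distances greater than $4W_j^{-1/2}$. Say that a word $y$ *spells* $x$ if

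$$\|\varphi(y)-\theta_j(x)\|\le2W_j^{-1/2}.$$

A word spells at most one $x$. By Chebyshev's inequality, a word generated by $\theta_j(x)$ spells $x$ with probability at least $3/4$. By (12), a word from $\mathrm{KT}$ therefore spells $x$ with probability $\Omega(W_j^{-f_j/2})$.

Choose $c_1$ so that, under $\mathbf Q$, a query contains a slot spelling any given $x$ with probability at least $1-1/(4m)$. By (12) again, for such a slot the ratio (14) at $\theta_j(x)$ is at least a constant $c_2>0$.

Choose an integer $b$ with $2^b(c_2/2)^m\ge e^2$. The game has $\lfloor\ell/b\rfloor$ rounds. A round consists of one query to each die, followed by $b$ trials whose outcomes are the next $b$ bits of $z$.

Stochastic Predictor has $m$ registers of $bD$ bits, which are emptied after each round. When he leaves a slot of die $j$ that spells some $x$, he stores in register $j$ the entries $F_j(x,i)$ for the $b$ positions $i$ of this round. This is a legal move, because transition probabilities may depend on past outcomes. If all registers are full, he predicts the $b$ bits with certainty using the $\psi_i$. Otherwise he predicts fair bits. The number of states depends only on the dice and $D$.

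The test simulates this game with all slots drawn independently from $\mathrm{KT}$. It computes $G$ to within $0.1$ and accepts if the result is at least $\ln6$. Apart from running Learner, this takes time $T^{1+o(1)}$.

Suppose that $z$ is uniform. Then the outcomes have law $\mathbf Q$, and everything shown to Learner is determined by the generator and the outcomes so far. So $\mathbf Ee^G\le1$, and by Markov's inequality the test accepts with probability at most $1/4$.

Suppose that $z$ is the output on the key $(x_1,\dots,x_m)$. Call a round *good* if, for each $j$, its query to die $j$ has a slot spelling $x_j$. Rounds are good independently with probability at least $3/4$. So, for large $T$, at least half of them are good with probability at least $3/4$.

Take $\theta=(\theta_1(x_1),\dots,\theta_m(x_m))$, and consider the run that enters such slots in good rounds and no slots in other rounds. Relative to $\mathbf Q$, a good round multiplies $\mathbf P_\theta(E)e^{-\mathrm{Loss}(E)}$ by at least $2^bc_2^m$, and any other round multiplies it by $2^{-m}$. If at least half of the rounds are good, (13) gives

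$$G\ge\lfloor\ell/b\rfloor-\tfrac d2\ln T-O(1)-R\ge\ln8,$$

provided $c$ is small. The test then accepts. This proves Theorem 3. $\square$

For Corollary 2, take a generator from H$(\sigma)$ with $\ell=C'k$, where $C'$ is large in terms of $C$, $c$, and $\kappa$. Divide its key into $m$ parts of about $k\kappa_j/\kappa$ bits. It is then a split generator, with $D$ equal to its locality. The conditions of Theorem 3 hold for some $T=2^{k/\kappa}k^{O(1)}$. If $\tau=O(T^{\sigma\kappa-\eta})$ and $\sigma\kappa>1$, the test takes time less than $2^{\sigma k}$ for large $k$, contrary to H$(\sigma)$. $\square$

*Remark 3.* One die with faces $0,\dots,f$ can imitate $f$ coins, by letting coin $j$ show heads when the die shows $j$. In the proof above, take all probabilities of heads in $[\frac1{4f},\frac1{2f}]$. A run of the coin predictor then becomes a large set of runs of the die predictor, with the same loss and the same total probability under $\theta$. Inequality (13) applies to each of these runs. So, under H$(\sigma)$ with $\sigma f>3$, attaining (3) for *all* sets $\mathcal E$ within $C\ln T$ is impossible in time $O(T^{\sigma f/3-\eta})$ for suitable $n$, although $\kappa<1$ for one die.

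## 6. Further research

### 6.1. Arbitrary events

For the bound of the AA on all events, Remark 3 gives the conditional lower exponent $d/3$, and a fixed grid gives $d/2+O(1)$. We conjecture that $d/3+O(1)$ is correct. Our proof does not show this. It uses the fact that the weight of a single path is a product over the dice, and sums over many paths lack this property.

### 6.2. Optimality

Theorems 2 and 3 concern the whole class of finite-state predictors. We do not know whether the exponent in Corollary 1 is optimal for Strategy 2 in particular. The optimal memory for several dice, and the factor $T$ between our bounds on total time, are also open.

### 6.3. Computational efficiency

Algorithm 1 needs to know the horizon. Its constants were chosen to simplify the proofs, and the $o(1)$ in the exponent is large for realistic $T$ and grows with $n$. It would be useful to have a version without a horizon and with practical thresholds for splitting.
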